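# Evaluating Twice: Noisy Optimization without Spherical Symmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether a noisy optimizer ever needs to evaluate the same point twice. The fitnesses considered are monotonic transformations of an unknown positively homogeneous function. Their level sets are scaled copies of one body, which need not be symmetric, convex or smooth. For the clipped power transformation of degree $p\ge2$, in any fixed dimension $D\ge 2$, we determine up to constants the number of evaluations needed to locate the optimum with precision $\epsilon$. (i) Without re-evaluation, it is $\Theta(\epsilon^{-2p})$ under large noise and $\Theta(\epsilon^{-p})$ under small noise. (ii) With at most two evaluations per point, it is $\Theta(\epsilon^{-2})$ for every $p$, and further re-evaluations do not help. The second rate is reached by a non-adaptive algorithm with a closed-form output, which knows neither the body nor the transformation. A variant handles unclipped continuous fitnesses. For bodies of bounded aspect ratio and regular transformations, its cost as $\epsilon\to0$ is $O(D^2/\epsilon^2)$, which is optimal even on the sphere.

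**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory

**Keywords:** Noisy optimization, re-evaluation, scaling-invariant functions

## 1. INTRODUCTION

We consider optimization problems in which a fitness call returns a random value and costs much more than any computation made by the optimizer. The runtime is then the number of calls needed to come within distance $\epsilon$ of the optimum.

Suppose for instance that we tune a controller, and that each trial ends in success or failure. After a trial, we may test the same parameters again or move to new ones. New parameters seem at least as useful, since the noise can also be averaged across a population. We show that, on a natural extension of the sphere model, every algorithm that always moves on is polynomially slower than one that tests parameters twice.

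### State of the art

The choice between re-evaluation and larger populations is an old subject in evolutionary computation [8, 10]. Rigorous results exist on both sides [9, 16]. Those we know of concern particular algorithms, and do not give a lower bound for all optimizers that avoid re-evaluation.

Coulom, Rolet, Sokolovska and Teytaud [6] analyze R-EDA, the racing algorithm of [19], on the Scaled-Translated Sphere (STS) model $c+\lambda\|x-t\|^p$. They obtain $\tilde O(\epsilon^{-2p})$ evaluations under large noise ($c>0$) and $\tilde O(\epsilon^{-p})$ under small noise ($c=0$), with a lower bound $\Omega(1/\epsilon)$. Their analysis needs spherical symmetry, and they propose its removal as further work.

Faster rates come from sampling far from the optimum, which requires some structure linking distant values to the optimum. For strongly convex functions of smoothness $\beta$, the optimal cost is $\epsilon^{-2\beta/(\beta-1)}$ [7, 15]; see [24] for the dependency on the dimension. For quadratics it is $D^2/\epsilon^2$ [20], and the exponent 2 is within reach of comparison-based methods [4]. In statistics, the center of an unknown density is usually located through its symmetry [5, 22]. Methods that only exploit local growth must resolve fitness gaps of order $\epsilon^p$, at cost $\epsilon^{-2p}$ (compare [11, 23]).

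We keep a single property of the sphere: its level sets are homothetic about the optimum. Such *scaling-invariant* functions are standard in the noise-free theory of evolution strategies [1, 21]. Under large noise we know of no earlier bound for them that improves on $\epsilon^{-2p}$. We prove the following.

- Without re-evaluation, the exponents $2p$ and $p$ are optimal (Theorem 4 and Proposition 11). On a second class, no budget suffices even for constant precision (Theorem 5).
- With two evaluations per point, both classes are solved in $O(\epsilon^{-2})$ evaluations (Theorem 9). On the first class no algorithm does better (Theorem 6).
- Without clipping, the rate $\epsilon^{-2}$ still holds for all continuous shapes and continuous increasing transformations. For the power transformation and bounded aspect ratio, the leading term has the same order in $D$ as for a known sphere (Theorem 10).

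Several tools are borrowed. The representation used in Lemma 7 is classical for star-unimodal and star-shaped distributions [12, 14]. Lemma 1 is the debiasing scheme of [3, 17]. Hiding information in fine random oscillations is a familiar device in semiparametric lower bounds [2, 18]. As far as we know, the formula for the optimum (Eq. 4) and the indistinguishable mixtures of Section 3 are new.

## 2. FRAMEWORK

Let $D\ge2$. We write $B(z,r)$ for a closed Euclidean ball, $|\cdot|$ for volume, and $\sigma$ for the uniform probability on the unit sphere. The domain is $X=B(0,1)$.

A *shape* is a Borel function $S:\mathbb R^D\to[0,\infty)$, positive away from $0$, such that $S(rx)=rS(x)$ for $r\ge0$. Its *body* is $K=\{S\le1\}$. Fitnesses have the form

$$f(x)=g(S(x-t)),\qquad t+K\subset X, \tag{1}$$

where $g:[0,\infty)\to[0,1]$ is non-decreasing and $g(r)>g(0)$ for $r>0$. Thus $t$ is the unique minimizer. We set

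$$v=(|K|/|X|)^{1/D}=\Big(\int S^{-D}d\sigma\Big)^{1/D}\in(0,1].$$

If $K$ contains a ball of radius $r$, then $v\ge r$.

An evaluation at $x$ returns an independent random value in $[0,1]$ with mean $f(x)$, whose law depends only on $x$. Upper bounds hold for any such noise. Lower bounds use Bernoulli noise.

Algorithms may be adaptive and randomized. An algorithm *solves* a class with budget $n$ if, on each fitness of the class, it makes at most $n$ evaluations and outputs a point within $\epsilon$ of $t$ with probability at least $1-\delta$. We always take $\epsilon\le 1$ and $\delta\le1/5$. An algorithm is *single-shot* if, whatever the answers, it almost surely never submits the same point twice.

For upper bounds, success probability $3/4$ is enough [13]. Indeed, make $O(\log(1/\delta))$ independent runs, and select the output that is the center of the smallest ball containing more than half of the outputs. With probability $1-\delta$, more than half are within $\epsilon$ of $t$, and the selected one is then within $3\epsilon$.

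Our main class replaces the norm of the STS model by an unknown shape, and clips values at 1 as in [6]. For $p\ge2$ and $0\le c<1$, let $\mathcal C(p,c)$ consist of the fitnesses (1) with

$$g(r)=c+(1-c)\min(1,r^p),\qquad \int S^p\,d\sigma\le5^p .$$

Any larger constant could replace 5. By Jensen's inequality, $v\ge1/5$ on this class. Asymptotic notation for $\mathcal C(p,c)$ refers to small $\epsilon$, with constants depending on $D,p,c$.

### Selection weights

Let $\phi:[0,1]\to[0,1]$. A *weight for $\phi$* is a random number $W$, computed from evaluations at a point $x$, such that $\mathbb E[W\mid x]=\phi(f(x))$. If $Y,Y'$ are two evaluations at $x$, then

$$W_1=1-Y,\qquad W_2=(1-Y)(1-Y') \tag{2}$$

are weights for $1-y$ and $(1-y)^2$. These are all we need for clipped fitnesses. The unclipped case uses the next lemma.

**LEMMA 1. (Smooth selection)** *If $\phi$ is $C^2$ and $|\phi''|\le M$ for an integer $M\ge1$, there is a weight for $\phi$ with $\mathbb E[W^2\mid x]\le5$ that uses $4M$ evaluations on average.*

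**Proof of Lemma 1.** Let $\bar Y_j$ be the mean of the first $2^jM$ evaluations and $\bar Y'_j$ the mean of the next $2^jM$. For $j\ge1$ put

$$Z_j=\phi(\bar Y_j)-\tfrac12\big(\phi(\bar Y_{j-1})+\phi(\bar Y'_{j-1})\big).$$

Taylor's formula gives $|Z_j|\le M(\bar Y_{j-1}-\bar Y'_{j-1})^2/8$. A mean of $k$ independent centered variables bounded by 1 has fourth moment at most $3/k^2$. Hence $\mathbb EZ_j^2\le4^{-j}$.

Draw $J\ge1$ with $P(J=j)=2\cdot3^{-j}$ and set $W=\phi(\bar Y_0)+3^JZ_J/2$. By telescoping, $\mathbb EW=\lim_j\mathbb E\phi(\bar Y_j)=\phi(f(x))$. Moreover $\mathbb EW^2\le2+\sum_{j\ge1}(3/4)^j=5$, and the mean cost is $M\,\mathbb E2^J=4M$. $\square$

## 3. LOWER BOUNDS

For $a,b\in[0,1]$, the squared Hellinger distance between the corresponding Bernoulli laws is

$$h(a,b)=\tfrac12(\sqrt a-\sqrt b)^2+\tfrac12(\sqrt{1-a}-\sqrt{1-b})^2\le|a-b|.$$

We first recall the two-point method.

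**LEMMA 2.** *Let $f,f':X\to[0,1]$ satisfy $h(f(x),f'(x))\le h_0\le1/2$ for all $x$. Suppose that an algorithm with budget $n$ outputs a point of a set $E$ with probability at least $1-\delta$ under $f$, and at most $\delta$ under $f'$. Then $n\ge\log(1/(4\delta))/(4h_0)$.*

**Proof of Lemma 2.** Fix the random seed and sum over the answers, starting from the last one. This shows that the Hellinger affinity of the two runs is at least $(1-h_0)^n\ge e^{-2h_0n}$. By Cauchy–Schwarz on the event that the output is in $E$ and on its complement, the affinity is at most $2\sqrt\delta$. $\square$

The next lemma says that a single-shot algorithm must also succeed on certain *averages* of fitnesses, although these averages are not scaling-invariant.

Fix an algorithm and a budget. Since answers are binary, for each seed the set $Q$ of points that the algorithm might query is finite. Call $t$ *generic* if, almost surely, it lies neither in $Q$ nor on a line through two distinct points of $Q$. For each seed, only finitely many points of a sphere $\{\|t\|=\tau\}$ are excluded. By Fubini's theorem, for every $\tau>0$ there is thus a $t$ of norm $\tau$ such that both $t$ and $-t$ are generic.

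Let $(S_\omega)_{\omega\in(0,1)}$ be a jointly measurable family of shapes. A *patchwork of mesh $\zeta$* is the following random shape. Partition the unit sphere into finitely many Borel cells of diameter at most $\zeta$. Draw an independent uniform $\omega$ for each cell, and use $S_\omega$ on the cone over that cell.

**LEMMA 3. (Single-shot algorithms see only averages)** *Suppose that a single-shot algorithm solves a class, and that $t$ is generic. Suppose that for the patchwork $S$, the fitness $g(S(\cdot-t))$ belongs to the class with probability tending to 1 as $\zeta\to0$. Then, when run on*

$$\bar f_t(x)=\int_0^1g(S_\omega(x-t))\,d\omega,$$

*the algorithm outputs a point of $B(t,\epsilon)$ with probability at least $1-\delta$.*

**Proof of Lemma 3.** Seen from $t$, the points of $Q$ almost surely have distinct directions. So with probability tending to 1 over the seed, they lie in distinct cones. For such a seed, the values $f(x)$, $x\in Q$, of the patchwork fitness are independent, with means $\bar f_t(x)$.

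An answer string $y_1,\dots,y_n$ determines distinct queries $x_1,\dots,x_n$. Its probability, averaged over the patchwork, is therefore

$$\mathbb E\prod_i f(x_i)^{y_i}(1-f(x_i))^{1-y_i}=\prod_i\bar f_t(x_i)^{y_i}(1-\bar f_t(x_i))^{1-y_i}.$$

Thus the law of the output converges in total variation to its law under $\bar f_t$. $\square$

It remains to find averages with different optima that are nearly equal.

**THEOREM 4. (Lower bound without re-evaluation)** *A single-shot algorithm solving $\mathcal C(p,c)$ has budget $\Omega(\epsilon^{-2p}\log(1/\delta))$ if $c>0$, and $\Omega(\epsilon^{-p}\log(1/\delta))$ if $c=0$.*

**Proof of Theorem 4.** Let $\tau=2\epsilon\le1/100$, and choose $t$ of norm $\tau$ with $t$ and $-t$ generic. We will show that

$$\bar f_t(x)=g\big(2\min(\|x\|+10\tau,\ 2\|x-t\|)\big) \tag{3}$$

is an average to which Lemma 3 applies.

*Concavity along rays.* Fix a unit vector $\theta$ and let $\psi(r)=\|t+r\theta\|+10\tau$, so that $r+9\tau\le\psi\le r+11\tau$. In the variable $s=r^p$, define

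$$H(s)=\min\big(1,\ 2^p\psi(r)^p,\ 4^ps\big).$$

Then $\bar f_t(t+r\theta)=c+(1-c)H(s)$. We have $H=4^ps$ for $r\le9\tau$ and $H=1$ for $r\ge1/2$.

For $r\ge9\tau$, we have

$$\tfrac45\le\psi'\le1,\qquad 0\le\psi''\le\frac{\tau^2}{(r-\tau)^3},\qquad \psi-r\psi'\ge9\tau,\qquad\psi\le3r .$$

The derivative of $\psi^p$ with respect to $s$ is $(\psi/r)^{p-1}\psi'>0$. The logarithmic derivative of this quantity with respect to $r$ is

$$\frac{\psi''}{\psi'}-(p-1)\frac{\psi-r\psi'}{r\psi}\le\frac{\tau}{5r^2}-\frac{3\tau}{r^2}<0.$$

Hence $H$ is concave and non-decreasing for $s\ge(9\tau)^p$. Its right derivative at $(9\tau)^p$ is at most $4^p$, because $H\le4^ps$ with equality there. So $H$ is concave on $[0,\infty)$.

*The mixture.* Consequently $\pi_\theta(db)=-b\,H''(db)$ is a positive measure on $[(9\tau)^p,2^{-p}]$, and

$$H(s)=\int\min(1,s/b)\,\pi_\theta(db).$$

Taking $s$ large shows that $\pi_\theta$ is a probability measure. Taking $s$ small gives $\int b^{-1}\pi_\theta(db)=4^p$. Its distribution function $H(s)-sH'_+(s)$ is measurable in $\theta$.

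Let $S_\omega(\theta)=b^{-1/p}$, where $b$ is the $\omega$-quantile of $\pi_\theta$. The average of this family is (3), and $2\le S_\omega(\theta)\le1/(9\tau)$.

Every patchwork has $K\subset B(0,1/2)$, so $t+K\subset X$. The integral $\int S^pd\sigma$ has mean $4^p$. Its variance tends to 0 with the mesh, since the cells are independent and $S$ is bounded. So the patchwork fitness belongs to $\mathcal C(p,c)$ with probability tending to 1. Lemma 3 applies to $\bar f_t$, and likewise to $\bar f_{-t}$.

*The test.* If $\|x\|\ge12\tau$, the minimum in (3) is its first term, for both $t$ and $-t$. Hence $\bar f_t(x)=\bar f_{-t}(x)$. Elsewhere, both values lie in $[c,\ c+(1-c)(44\tau)^p]$. Therefore $h(\bar f_t,\bar f_{-t})$ is uniformly $O(\tau^{2p})$ if $c>0$, and $O(\tau^p)$ if $c=0$. The balls $B(\pm t,\epsilon)$ are disjoint, and Lemma 2 concludes. $\square$

The hard shapes oscillate at a scale that depends on the algorithm. This is unavoidable: on an equicontinuous class with Bernoulli noise, a re-evaluation can be imitated by a sufficiently close point. These shapes also have rare, deep dents. The next result shows that a separation exists without such dents.

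Let $g_0(r)=\frac12(\mathbf 1_{r>1/2}+\mathbf 1_{r>1})$ and $g_\eta(r)=(1-\eta)g_0(r)+\eta\min(1,r)$. Let $\mathcal H$ be the class of fitnesses (1) with $g=g_\eta$ for some $\eta\in(0,1/2]$, and $\|x\|\le S(x)\le8\|x\|$.

**THEOREM 5. (Six balls)** *If $\epsilon<1/16$, no single-shot algorithm solves $\mathcal H$, whatever its budget.*

**Proof of Theorem 5.** Choose $t$ of norm $1/16$ with $\pm t$ generic. Mix three shapes in equal proportions, defined by the first row below.

| | shape 1 | shape 2 | shape 3 |
|---|---|---|---|
| $t+K$ | $B(-t,\frac14)$ | $B(t,\frac12)$ | $B(-t,\frac12)$ |
| $t+\frac12K$ | $B(0,\frac18)$ | $B(t,\frac14)$ | $B(0,\frac14)$ |

All their patchworks give fitnesses in $\mathcal H$. For the transformation $g_0$, the average $\bar f_t(x)$ is the fraction of these six balls that do not contain $x$. The collection of six balls is unchanged when $t$ is replaced by $-t$. So for $g_\eta$ we have $|\bar f_t-\bar f_{-t}|\le\eta$. Lemmas 3 and 2 give $n\ge\log(1/(4\delta))/(4\eta)$ for every $\eta\in(0,1/2]$, which is impossible. $\square$

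For unrestricted algorithms we have the following bounds. Part (b) adapts the argument of [20] to Bernoulli noise.

**THEOREM 6. (Lower bounds for all algorithms)**

*(a) Solving $\mathcal C(p,c)$ requires $\Omega(\epsilon^{-2}\log(1/\delta))$ evaluations.*

*(b) Let $p\ge2$ and $\epsilon\le1/6$. Suppose that the fitnesses $c+\lambda\|x-t\|^p$, $\|t\|\le1/2$, take values in $[1/4,3/4]$ on $X$. Solving this class requires $\Omega(D^2/(\lambda\epsilon)^2)$ evaluations, with a constant depending only on $p$.*

**Proof of Theorem 6.** (a) For $\|t\|\le1/6$, let $f_t\in\mathcal C(p,c)$ be the fitness with optimum $t$ and $t+K=B(0,1/2)$. It equals 1 outside this ball. Inside, $r_t=S(x-t)$ satisfies $\|x-(1-r_t)t\|=r_t/2$. So with $\tau=\|t\|$,

$$|r_t-r_0|\le2\tau(1-r_t).$$

Since $\sqrt g$ is $p/2$-Lipschitz, $|\sqrt{f_t}-\sqrt{f_0}|\le p\tau$. Also $|f_t-f_0|\le2p\tau(1-f_t)$, whence $|\sqrt{1-f_t}-\sqrt{1-f_0}|\le2p\tau$. Apply Lemma 2 with $\tau=3\epsilon$ and $h_0=3p^2\tau^2$.

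(b) Draw $t$ uniformly from $\{\pm\tau\}^D$, where $\tau=3\epsilon/\sqrt D$. Flipping $t_i$ changes $\|x-t\|^2$ by $4\tau|x_i|$, and so changes $f(x)$ by $O(\lambda\tau|x_i|)$. By the chain rule, the Kullback–Leibler divergences from the run at $t$ to the runs at its $D$ neighbours sum to $O(n\lambda^2\tau^2)$.

If $n$ is below a small multiple of $D/(\lambda\tau)^2$, Pinsker's inequality bounds the average total variation by $1/5$. The expected fraction of wrong signs in the output is then at least $2/5$. With probability at least $1/4>\delta$, this fraction is at least $1/5$, and the error is at least $\tau\sqrt{D/5}>\epsilon$. $\square$

## 4. UPPER BOUNDS

**Sketch of V-EDA (Algorithm 1).** We estimate two distributions, one under weak selection and one under strong selection. When $K$ is not symmetric, their barycenters generally miss the optimum. However, both barycenters lie on a line through the optimum, and each is displaced in proportion to the width of its distribution around that line. Extrapolating to width zero gives the optimum, like the vanishing point of a perspective drawing. The width must be a mean distance to the line: a standard deviation would introduce a bias.

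**Algorithm 1** V-EDA. The inputs are a population size $m$, two sets $A_1,A_2\subset X$, and weights for two functions $\phi_1,\phi_2$. If a denominator vanishes, the output is 0.

1. For $k=1,2$, draw two independent populations of $m$ uniform points in $A_k$. Give each point a weight for $\phi_k$.
2. Let $\hat b_k=\sum_jW_jx_j/\sum_jW_j$, computed on the first population for $\phi_k$.
3. Let $\ell$ be a line through $\hat b_1$ and $\hat b_2$.
4. Let $\hat d_k=\sum_jW_j\operatorname{dist}(x_j,\ell)/\sum_jW_j$, computed on the second population for $\phi_k$.
5. Return

$$\hat t=\frac{\hat d_1\hat b_2-\hat d_2\hat b_1}{\hat d_1-\hat d_2}. \tag{4}$$

We assume that each $\phi_k$ is non-increasing, that $\phi_k(g(r))=0$ for $r>1$, and that $\phi_k\circ f$ has positive integral and vanishes outside $A_k$. Let $P_k$ be the probability measure with density proportional to $\phi_k\circ f$, and let $b_k$ be its barycenter. Define

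$$a_k=\frac{D+1}{D}\,\mathbb E_{P_k}S(x-t),\qquad\gamma=a_1-a_2 .$$

Since $|\{S\le r\}|=r^D|K|$, the variable $S(x-t)$ has density proportional to $r^{D-1}\phi_k(g(r))$ under $P_k$. In particular, $\gamma$ does not depend on the shape.

**LEMMA 7. (The vanishing point is the optimum)** *Assume $\gamma>0$ and $0\le\eta\le(\gamma v)^2/96$. If*

$$\|\hat b_k-b_k\|\le\eta\quad\text{and}\quad|\hat d_k-\mathbb E_{P_k}\operatorname{dist}(x,\ell)|\le\eta\qquad(k=1,2),$$

*then $\|\hat t-t\|\le200\,\eta/(\gamma v)^2$.*

The lemma allows $b_1=b_2$, in which case the direction of $\ell$ may be arbitrary.

**Proof of Lemma 7.** By monotonicity, there is a finite measure $\nu_k$ on $(0,1]$ such that $\phi_k(g(r))=\nu_k([r,\infty))$ for almost every $r>0$. Thus $\phi_k\circ f=\int\mathbf 1_{t+rK}\,\nu_k(dr)$ almost everywhere. So $P_k$ is the law of $t+R_kU$, where $U$ is uniform on $K$, and $R_k$ is independent of $U$ with law proportional to $r^D\nu_k(dr)$. Since $\mathbb ES(U)=D/(D+1)$, we have $\mathbb ER_k=a_k\in(0,1]$. With $\mu=\mathbb EU$,

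$$b_k=t+a_k\mu,\qquad\|\mu\|\le2.$$

*The widths.* For $r\in[0,1]$,

$$t+r\mu=\frac{r-a_2}{\gamma}\,b_1+\frac{a_1-r}{\gamma}\,b_2 .$$

The same affine combination of $\hat b_1,\hat b_2$ lies on $\ell$, so $t+r\mu$ is within $2\eta/\gamma$ of $\ell$. Let $\Pi$ be the orthogonal projection whose kernel is the direction of $\ell$. For every $u$, the triangle inequality gives

$$\big|\operatorname{dist}(t+ru,\ell)-r\|\Pi(u-\mu)\|\big|\le2\eta/\gamma .$$

Taking expectations, with $\kappa=\mathbb E\|\Pi(U-\mu)\|$, we get

$$\hat d_k=a_k\kappa+e_k,\qquad|e_k|\le3\eta/\gamma. \tag{5}$$

*A lower bound on $\kappa$.* Let $\omega_{D-1}$ be the volume of the unit ball of $\mathbb R^{D-1}$. The ball $X$ contains a double cone of volume $2\omega_{D-1}/D$. So the points of $X$ within distance $s$ of a given line have volume at most $2\omega_{D-1}s^{D-1}\le D|X|s^{D-1}$. The point $t+U$ is uniform on a subset of $X$ of volume $v^D|X|$. Taking $s=v^2/4$ gives

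$$P\big(\|\Pi(U-\mu)\|\le v^2/4\big)\le Dv^{D-2}4^{1-D}\le1/2.$$

Hence $\kappa\ge v^2/8$.

*The extrapolation.* The hypothesis on $\eta$ now gives $|e_k|\le\gamma\kappa/4$. Therefore $\hat d_1-\hat d_2\ge\gamma\kappa/2$ and $|\hat d_k|\le5\kappa/4$. By (4) and (5),

$$(\hat d_1-\hat d_2)(\hat t-t)=(e_1a_2-e_2a_1)\mu+\hat d_1(\hat b_2-b_2)-\hat d_2(\hat b_1-b_1).$$

The right-hand side has norm at most $12\eta/\gamma+5\kappa\eta/2$. So

$$\|\hat t-t\|\le\frac{24\eta}{\gamma^2\kappa}+\frac{5\eta}{\gamma}\le\frac{200\,\eta}{(\gamma v)^2}.\qquad\square$$

**LEMMA 8. (Population size)** *Assume $\gamma>0$. Assume that for $k=1,2$ the weight of a uniform point of $A_k$ satisfies $\mathbb EW^2\le\Lambda(\mathbb EW)^2$. Then, for a universal constant $C_0$,*

$$P(\|\hat t-t\|>\epsilon)\le\frac{C_0\,\Lambda}{m\,\epsilon^2(\gamma v)^4}.$$

**Proof of Lemma 8.** Let $\eta=\epsilon(\gamma v)^2/200$. Let $F(x)$ be either $x$ or $\operatorname{dist}(x,\ell)$; in the second case, condition on the first populations. Then $\|F-\mathbb E_{P_k}F\|\le2$ on $X$, and the estimation error is

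$$\frac{\sum_jW_j\,(F(x_j)-\mathbb E_{P_k}F)}{\sum_jW_j}.$$

The terms of the numerator are independent and centered. By Chebyshev's inequality, its norm exceeds $\eta m\,\mathbb EW/2$ with probability at most $16\Lambda/(m\eta^2)$. The denominator is below $m\,\mathbb EW/2$ with probability at most $4\Lambda/m$. So the four conditions of Lemma 7 hold together, except with probability $80\Lambda/(m\eta^2)$. $\square$

**THEOREM 9. (Two evaluations per point suffice)** *Suppose that $g=1$ on $(1,\infty)$, and that $g$ is not almost everywhere constant on the interval $\{g<1\}$. Run V-EDA with $A_1=A_2=X$ and the weights (2), amplified as in Section 2. For every shape, it reaches precision $\epsilon$ with probability $1-\delta$ within*

$$C(g,D)\,v^{-D-4}\,\epsilon^{-2}\log(1/\delta)$$

*evaluations. It is non-adaptive and evaluates each point at most twice. In particular, it solves both $\mathcal C(p,c)$ and $\mathcal H$ with budget $O(\epsilon^{-2}\log(1/\delta))$.*

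**Proof of Theorem 9.** The law of $S(x-t)$ under $P_2$ is its law under $P_1$, reweighted by $1-g$. This factor is non-increasing and not almost surely constant, so the mean strictly decreases. Thus $\gamma>0$, and $\gamma$ depends only on $g$ and $D$.

The weights lie in $[0,1]$, and

$$\mathbb EW_1\ge\mathbb EW_2=v^D\beta,\qquad\beta=\int_0^1Dr^{D-1}(1-g(r))^2\,dr>0.$$

So Lemma 8 applies with $\Lambda=v^{-D}/\beta$. One run costs $6m$ evaluations, which gives the bound.

On $\mathcal C(p,c)$, the transformation is fixed and $v\ge1/5$. On $\mathcal H$ we have $v\ge1/8$. The numbers $\gamma$ and $\beta$ associated with $g_\eta$ are positive and continuous in $\eta\in[0,1/2]$, including at $\eta=0$. They are therefore bounded below on $\mathcal H$. $\square$

Without clipping, the weights (2) no longer vanish near the boundary of $X$, and we use Lemma 1 instead. Let $S$ and $g$ be continuous, and let $t$ be interior to $X$. Rescale $S$ so that $\min_{x\in\partial X}S(x-t)=1$; then $t+K$ is the largest homothet about $t$ contained in $X$. Assume that $g$ is strictly increasing on $[0,1]$, and put

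$$V=g(1)-g(0),\qquad\rho(s)=g^{-1}(g(0)+sV)\quad(0<s<1).$$

For the power transformation, $\rho(s)=s^{1/p}$.

**THEOREM 10. (Unclipped fitnesses and the dimension)** *There is an algorithm, given only $D$, $\delta$ and its budget $n$, that reaches precision $\epsilon$ with probability $1-\delta$ on every such fitness as soon as*

$$n\ge\Big(n_0+\frac{C\,D^2}{V^2v^4\epsilon^2}\Big)\log(1/\delta).$$

*Here $n_0$ depends only on $D$, $V$ and the modulus of continuity of $f$, and $C$ depends only on $\rho$ and $D$. If $\log\rho$ is Lipschitz on $[0.3,0.8]$, then $C$ does not depend on $D$.*

**Proof of Theorem 10.** We describe one run, with budget $n$ and success probability $3/4$.

*Pilot.* Partition $X$ into at most $n^{1/4}$ cells whose largest diameter tends to 0 with $n$. Average $\lfloor n^{1/4}\rfloor$ evaluations at one point of each cell, to obtain a piecewise constant $\tilde f$. For $n$ above a threshold of the stated form, this costs at most $n/2$. Moreover, by uniform continuity and Hoeffding's inequality,

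$$\sup_X|\tilde f-f|\le V/(40D) \tag{6}$$

with probability at least $0.95$. Let $y_0=\min_X\tilde f$ and $\tilde V=\min_{\partial X}\tilde f-y_0$; stop if $\tilde V=0$. Set

$$y_1=y_0+\tfrac23\tilde V,\qquad y_2=y_0+\tfrac13\tilde V,\qquad\Delta=\tilde V/(20D).$$

*Main phase.* Fix a non-increasing $C^2$ function $\phi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Run V-EDA with

$$\phi_k(y)=\phi\big((y-y_k)/\Delta\big),\qquad A_k=\{\tilde f\le y_k+2\Delta\}.$$

Use the weights of Lemma 1 with $M=\lceil\|\phi''\|_\infty/\Delta^2\rceil$, and take $m=\lfloor n/(320M)\rfloor$. The mean cost is $16mM\le n/20$. Abort if the cost would exceed $n/2$, which has probability at most $0.1$.

*Analysis.* Assume (6). Then $V/(40D)\le\Delta\le V/(18D)$, so $M=O(D^2/V^2)$ and

$$\{f\le y_k+\Delta\}\subset A_k\subset\{f\le y_k+3\Delta\}.$$

Write $y_k=g(0)+s_kV$. Then $s_1$ and $s_2$ are within $1/80$ of $2/3$ and $1/3$. The intervals $[s_k,\ s_k+1/(6D)]$ therefore lie in $[0.6,0.8]$ for $k=1$ and in $[0.3,0.5]$ for $k=2$. In particular, the standing assumptions on $\phi_k$ and $A_k$ hold.

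The variable $R_k$ of Lemma 7 lies in $[\rho(s_k),\rho(s_k+\Delta/V)]$. Hence $\gamma\ge\rho(0.6)-\rho(0.5)>0$. Furthermore,

$$\mathbb EW\ge\frac{|\{f\le y_k\}|}{|\{f\le y_k+3\Delta\}|}\ge\left(\frac{\rho(s_k)}{\rho(s_k+1/(6D))}\right)^{D}.$$

This is at least $\rho(0.3)^D$ in general, and at least $e^{-L/6}$ if $\log\rho$ is $L$-Lipschitz on $[0.3,0.8]$. Since $\mathbb EW^2\le5$, Lemma 8 bounds the failure probability by $0.1$ once $m\ge C'/(v^4\epsilon^2)$, where $C'$ has the dependencies stated for $C$. The three failure probabilities sum to at most $1/4$. $\square$

By Theorem 6(b), the term $D^2/(V^2\epsilon^2)$ cannot be improved, even when the shape and the transformation are known. Finally, a standard zooming argument shows that Theorem 4 is tight.

**PROPOSITION 11. (Upper bound without re-evaluation)** *Some single-shot algorithm solves $\mathcal C(p,c)$ with budget $O(\epsilon^{-2p}\log(1/\delta))$, and with budget $O(\epsilon^{-p}\log(1/\delta))$ if $c=0$.*

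**Proof of Proposition 11.** Suppose that $t\in B(z,r)$ with $r\le1$. Define $s$ by $2^D(10s)^p=\frac12(r/8)^p$, and cover $B(z,r)$ with $O(1)$ balls of radius $s$. Estimate the mean of $f$ on each ball from fresh uniform points. Points outside $X$ receive the value 1 without evaluation, in agreement with (1).

A ball containing $t$ lies in $B(t,2s)$. The mean of $S(x-t)^p$ on it is thus at most $2^D(10s)^p=\frac12(r/8)^p$. On a ball centered farther than $r/2$ from $t$, we have $S(x-t)\ge\|x-t\|/2\ge r/8$ everywhere.

So with probability $1-\delta_r$, the empirically best ball is centered within $r/2$ of $t$ after $O(r^{-2p}\log(1/\delta_r))$ evaluations, by Hoeffding's inequality. If $c=0$, the multiplicative Chernoff bound reduces this to $O(r^{-p}\log(1/\delta_r))$.

Start from $B(0,1)$ and halve $r$ until $r\le\epsilon$, with $\delta_r=\delta\epsilon/(2r)$. The failure probabilities sum to at most $\delta$, and the costs sum to the stated bounds. $\square$

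## 5. CONCLUSION

The table gives the optimal worst-case distance to the optimum after $n$ evaluations, at fixed dimension $D\ge2$ and fixed confidence.

| Class (unknown shape) | One evaluation per point | At most two | Unrestricted |
|---|---|---|---|
| $\mathcal C(p,c)$, large noise | $\Theta(n^{-1/(2p)})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| $\mathcal C(p,0)$, small noise | $\Theta(n^{-1/p})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| $\mathcal H$ | $\Theta(1)$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |

The exponents proved in [6] for R-EDA on the sphere are thus the optimal exponents for unknown shapes when re-evaluation is forbidden. The rate $n^{-1/2}$, which [6] observed for a quadratic surrogate model, needs neither a quadratic fitness nor any symmetry.

The second evaluation does more than reduce variance. A population of distinct points reveals local averages of $f$, and averaging destroys the homothety of the level sets. A second evaluation also reveals averages of $f^2$, and these two moments together locate the optimum.

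Two questions remain. First, the constant in Theorem 9 and the term $n_0$ in Theorem 10 can be exponential in $D$ or worse, and we do not know for which shapes the whole cost can be made $O(D^2/\epsilon^2)$. Second, in Theorem 10 the number of evaluations per point is bounded independently of $\epsilon$ only on average. The best rate for unclipped fitnesses with at most $k$ evaluations per point is unknown to us.

## 6. REFERENCES

[1] A. Auger and N. Hansen. Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM J. Optim.*, 26, 2016.

[2] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

[3] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Winter Simulation Conference*, 2015.

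[4] M.-L. Cauwet and O. Teytaud. Noisy optimization: fast convergence rates with comparison-based algorithms. In *GECCO*, 2016.

[5] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

[6] R. Coulom, P. Rolet, N. Sokolovska, and O. Teytaud. Handling expensive optimization with large noise. In *FOGA*, 2011.

[7] V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*, 38, 1967.

[8] J. M. Fitzpatrick and J. J. Grefenstette. Genetic algorithms in noisy environments. *Machine Learning*, 3, 1988.

[9] T. Friedrich, T. Kötzing, M. Krejca, and A. Sutton. The compact genetic algorithm is efficient under extreme Gaussian noise. *IEEE Trans. Evol. Comput.*, 21, 2017.

[10] U. Hammel and T. Bäck. Evolution strategies on noisy functions: how to improve convergence properties. In *PPSN*, 1994.

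[11] K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. In *NIPS*, 2012.

[12] H. Kamiya, A. Takemura, and S. Kuriki. Star-shaped distributions and their generalizations. *J. Statist. Plann. Inference*, 138, 2008.

[13] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] R. A. Olshen and L. J. Savage. A generalized unimodality. *J. Appl. Probab.*, 7, 1970.

[15] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission*, 26, 1990.

[16] C. Qian, Y. Yu, K. Tang, Y. Jin, X. Yao, and Z.-H. Zhou. On the effectiveness of sampling for evolutionary optimization in noisy environments. *Evolutionary Computation*, 26, 2018.

[17] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

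[18] Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. *Ann. Statist.*, 18, 1990.

[19] P. Rolet and O. Teytaud. Adaptive noisy optimization. In *EvoStar*, 2010.

[20] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

[21] C. Touré, A. Gissler, A. Auger, and N. Hansen. Scaling-invariant functions versus positively homogeneous functions. *J. Optim. Theory Appl.*, 191, 2021.

[22] Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.

[23] Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.

[24] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
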